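\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ef}[1]{$i$-EF#1}
\newcommand{\wef}[1]{$g$-WEF#1}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\title{\bf At a Cost to All: Efficiency Limits of Individual and Group \\ Fairness for Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

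\maketitle

\begin{abstract}
Scarlett, Teh and Zick showed that individual envy-freeness up to one good (\ef{1}) and group weighted envy-freeness up to one good (\wef{1}) can be achieved together when the members of each group share an additive valuation. They left open whether efficiency can be added. Either property alone is compatible with Pareto optimality among groups. We show that their combination can force a polynomial loss on everyone. With $n$ agents,
(i) there are instances in which every allocation with both properties can be improved by a factor of $\Omega(\sqrt n)$ for every group at once, and, by a lottery, for every individual at once; and
(ii) for normalized valuations, the price of the two properties is $\Omega(n^{3/4})$, whereas the price of \ef{1} alone is $\Theta(\sqrt n)$.
Both bounds persist if goods may be discarded and envy up to any constant number of goods is allowed.
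For the same valuation class, we match both bounds in polynomial time, up to factors that are at most logarithmic in the number of goods. These factors become constants if we may leave fewer goods unallocated than there are groups, or if we allow group envy up to two goods.
\end{abstract}

\section{Introduction}

When indivisible goods are handed to people who belong to departments, regions or demographic groups, there are two kinds of complaint to avoid. A person may prefer someone else's bundle, and a group may find that another group has received more per head. \citet{STZ23} proposed to bound both complaints at once, by requiring \emph{individual envy-freeness up to one good} (\ef{1}) together with \emph{group weighted envy-freeness up to one good} (\wef{1}). Their Iterative Weighted Round Robin (IWRR) algorithm meets both requirements whenever valuations are additive and common within each group. They listed the addition of efficiency notions, such as Pareto optimality, as future work.

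There is good reason to expect such an addition to be possible. There is always an \ef{1} allocation that not even a lottery can Pareto dominate \citep{BKV18}. There is also always a \wef{1} allocation that is Pareto optimal among the groups \citep{CISZ21}. Thus, any two of individual fairness, group fairness and efficiency among groups can be had together. This leads us to ask:
\begin{quote}
\emph{how much efficiency must be given up in order to be fair to individuals and to groups at the same time?}
\end{quote}

We find that the loss can be polynomial in the number of agents, and that it can fall on every agent simultaneously. The cause is an interaction between the two requirements. Suppose that a large group cares greatly about a few scarce goods, for which many small groups have only a mild preference. If some small group receives no scarce good, then group fairness lets the large group keep only a handful of them, unless the small group is compensated with ordinary goods. Individual fairness forbids this compensation. A trade that would greatly benefit both sides is therefore blocked.

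\subsection{Our Contributions}

We consider $n$ agents in $\ell$ groups of sizes $w_1,\dots,w_\ell$, and $m$ goods. Valuations are additive, common within groups, and normalized to total value $1$. We use two measures of inefficiency. The \emph{Pareto loss} is the factor by which a lottery can raise the utilities of all agents at once. The \emph{price of fairness} is the ratio between the optimal social welfare and the best welfare of a fair allocation. Our bounds are expressed through
\begin{equation}\label{eq:params}
\mu=\min\Big\{\ell,\ \frac n\ell\Big\},
\qquad
\Pi=\min\big\{\ell\mu,\ \sqrt{n\mu}\big\}=\min\Big\{\ell^2,\ \sqrt{n\ell},\ \frac{n}{\sqrt\ell}\Big\}.
\end{equation}
Both quantities peak at $\ell=\sqrt n$, where $\mu=\sqrt n$ and $\Pi=n^{3/4}$. Table~\ref{tab:results} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Allocations & Pareto loss & Price of fairness\\
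\midrule
\ef{$c$} and \wef{$c$}, complete or not ($\ell\ge4$) & $\Omega(\mu/c)$ & $\Omega(\Pi/c)$\\
\midrule
\ef{1} and \wef{1}, complete & $O(\mu\log m)$ & $O(\Pi\sqrt{\log m})$\\
\ef{1} and \wef{1}, at most $\ell-1$ goods unallocated & $O(\mu)$ & $O(\Pi)$\\
\ef{1} and \wef{2}, complete & $O(\mu)$ & $O(\Pi)$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for group-common, additive valuations. In the second row, the logarithm can be dropped from the Pareto loss when $\ell\le\sqrt n$, and from the price when $\ell\le n^{1/3}$. Different bounds may be attained by different allocations.}
\label{tab:results}
\end{table}

In Section~\ref{sec:lower}, we prove the lower bounds, which are our main results. The instances for the Pareto loss use at most two distinct valuations, and at the level of groups the improvement needs no lottery. In Section~\ref{sec:complete}, we show that IWRR, with a suitable order for the first pick of each group, matches the lower bounds up to logarithmic factors. In Section~\ref{sec:nearly}, we remove the logarithms under either of the two relaxations in the table. We do not know whether they can always be removed without a relaxation.

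We also identify which group sizes are responsible for the loss. Define the \emph{balance} of the groups by
\begin{equation}\label{eq:beta}
\beta=\sum_{k=1}^{\ell}\beta_k,\qquad\text{where }\ \beta_k=\min\Big\{\frac{w_k}{n},\ \frac1\ell\Big\}.
\end{equation}
This is the overlap between dividing a unit equally among the agents and dividing it equally among the groups. For \emph{every} list of at least four group sizes, we show that the welfare that can be guaranteed by complete \ef{1} and \wef{1} allocations is $\Theta(\beta)$. Their worst-case Pareto loss lies between $\Omega(1/\beta)$ and $O(\log m/\beta)$.

\subsection{Related Work}

The closest work is that of \citet{STZ23}, whose model we use. It combines EF1 \citep{LMMS04,Bud11} with the weighted notion of \citet{CISZ21}, and gives no efficiency guarantee. Fairness at several levels has since been studied in hierarchies with matroid-rank and additive valuations \citep{LBBM26a,LBBM26b}, and in the delegated model of \citet{DFIMM26}, which mainly concerns groups of equal size. We know of no earlier bounds on the efficiency of allocations that are both \ef{1} and \wef{1}, beyond the lower bounds inherited from EF1.

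For EF1 alone, there is no Pareto loss \citep{BKV18}, and the price of fairness is $\Theta(\sqrt n)$ \citep{BLMS21,BBS20}. Prices of weighted fairness at a single level have been studied for chores \citep{WZZ23}, for mixed manna \citep{Teh26}, and for cake cutting \citep{Cake}. Approximate Pareto efficiency with respect to lotteries was studied in matching markets by \citet{ILWM17}.

We borrow several techniques. The ``specialists'' in our second lower bound are the usual device for showing a $\sqrt n$ price \citep{CKKK12,BLMS21}. The new ingredient is the part of the construction that keeps everyone else's total welfare at $O(\beta)$. The logarithm in Section~\ref{sec:complete} is akin to the efficiency bound of \citet{GTV25} for the probabilistic serial mechanism. Section~\ref{sec:nearly} adds priorities to the interval procedure of \citet{BBS20}. Its last step adapts the cycle arguments of \citet{CKMS21} and of \citet{BLLST23}; the latter study EF1 with two priority classes.

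\section{Preliminaries}\label{sec:prelim}

A set $N$ of $n$ \emph{agents} is partitioned into nonempty \emph{groups} $T_1,\dots,T_\ell$, with $w_k=|T_k|$. There is a set $G$ of $m$ \emph{goods}. Throughout the paper, valuations are \emph{group-common} and additive: all members of $T_k$ have the same non-negative valuation $v_k$, and $v_k(S)=\sum_{g\in S}v_k(g)$. We normalize so that $v_k(G)=1$. Normalization matters only for social welfare, and we describe examples before normalizing. Statements about running time assume rational values.

An \emph{allocation} $\A=(A_i)_{i\in N}$ consists of disjoint bundles of goods. It is \emph{complete} if the bundles cover $G$. We write $B_k=\bigcup_{i\in T_k}A_i$ for the bundle of $T_k$, and $U_k=v_k(B_k)$ for its utility. The \emph{social welfare} is $\SW(\A)=\sum_kU_k$, and $\OPT$ is its maximum over all allocations. Note that $\OPT\le\ell$. An agent $i\in T_k$ \emph{envies} a set $S$ if $v_k(S)>v_k(A_i)$, and she envies agent $j$ if she envies $A_j$.

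Let $c\ge1$ be an integer. An allocation is \ef{$c$} if, for all agents $i,j$, there is a set $R\subseteq A_j$ with $|R|\le c$ such that $i$ does not envy $A_j\setminus R$. It is \wef{$c$} if, for all groups $T_k,T_{k'}$, there is a set $R\subseteq B_{k'}$ with $|R|\le c$ such that
\[
\frac{U_k}{w_k}\ \ge\ \frac{v_k(B_{k'}\setminus R)}{w_{k'}}.
\]
We call an allocation \emph{$c$-fair} if it has both properties, and \emph{fair} if it is $1$-fair.

An allocation $\A$ is \emph{$\rho$-efficient} if no lottery over allocations gives every agent, in expectation, at least $\rho$ times her utility in $\A$, with strict inequality for some agent. The case $\rho=1$ is fractional Pareto optimality. The \emph{Pareto loss} of $\A$ is the infimum of all such $\rho$.

We record two facts about the balance~\eqref{eq:beta}. Every $\beta_k$ lies in $[1/n,1/\ell]$, and a largest group has $\beta_k=1/\ell$. Hence
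\begin{equation}\label{eq:betamu}
1/\mu\le\beta\le1 .
\end{equation}
Equal sizes give $\beta=1$. At the other extreme, the \emph{skewed sizes} $(1,\dots,1,n-\ell+1)$ give
\begin{equation}\label{eq:skew}
\beta\le \ell/n+1/\ell\le 2/\mu .
\end{equation}
The following example shows the conflict in its simplest form.

\begin{example}\label{ex:main}
Let $n=t^2$ with $t\ge5$. There are $t$ singleton groups and one large group of size $w=n-t$. There are $n$ goods, of which $t-1$ are \emph{prizes} and the rest are \emph{plain}. A plain good is worth $1$ to everyone. A prize is worth $2$ to the singletons and $n$ to the large group.

In a complete \ef{1} allocation, every agent has exactly one good. Some singleton has no prize, so her utility is $1$. If the large group has $x$ prizes, she values its bundle at $w+x$. Then \wef{1} requires $(w+x-2)/w\le1$, that is, $x\le2$. So in every complete fair allocation, the large group has utility at most $3n$, and each singleton has utility at most $2$.

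Now give all prizes to the large group, and $t-1$ plain goods to each singleton. This multiplies the utility of every group by at least $(\sqrt n-1)/3$.
\end{example}

\section{Efficiency of \ef{1} and \wef{1} Allocations}

We first prove the lower bounds, and then show how closely they can be met.

\subsection{Lower Bounds}\label{sec:lower}

Example~\ref{ex:main} depends on each agent holding exactly one good. Under \ef{2}, a second plain good would remove a singleton's objection. We now give a construction that works for every $c$, for incomplete allocations, and for arbitrary group sizes.

Fix $c\ge1$ and sizes $w_1\le\dots\le w_\ell$ with $\ell\ge4$. Let $h=\floor{\ell/4}$, fix an integer $r$ with $0\le r\le h$, and let $q=cn\max\{r,1\}$. The instance $I_r$ has $h$ \emph{prizes} and $qn$ \emph{plain} goods. If $r\ge1$, the plain goods are split into $r$ classes of equal size. There are three kinds of group, with the following values before normalization.
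\begin{itemize}
\item The groups $T_1,\dots,T_r$ are \emph{specialists}. Specialist $T_k$ values each plain good of class $k$ at $1$, and all other goods at $0$.
\item A group $T_k$ with $k>r$ and $w_k\le2n/\ell$ is a \emph{monitor}. It values each plain good at $1$ and each prize at $6q$.
\item A group $T_k$ with $k>r$ and $w_k>2n/\ell$ is a \emph{collector}. It values each plain good at $1$ and each prize at $qn$.
\end{itemize}
Fewer than $\ell/2$ groups have size greater than $2n/\ell$. So more than $2h$ groups have size at most $2n/\ell$, and there are at least $h+1$ monitors.

\begin{lemma}\label{lem:core}
In every $c$-fair allocation for $I_r$, complete or not, the normalized utilities satisfy $U_k\le3rw_k/n$ for every specialist, and $U_k\le30c\beta_k$ for every other group.
\end{lemma}

\begin{proof}
We use unnormalized values until the last paragraph. Let $s$ be the largest number of plain goods held by one agent. After any $c$ goods are removed from that agent's bundle, at least $s-c$ plain goods remain. By \ef{$c$},
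\begin{equation}\label{eq:floor}
\text{every member of a monitor or collector who has no prize has at least $s-c$ plain goods.}
\end{equation}

\textbf{Claim 1: $s\le3q$.} The specialists are the $r$ smallest groups, so they have at most $rn/\ell\le n/4$ members in total. At most $h\le n/4$ agents hold a prize. Thus \eqref{eq:floor} applies to at least $n/2$ agents. There are $qn$ plain goods, so $s-c\le2q$. The claim follows because $c\le q$.

\textbf{Claim 2: No monitor or collector has more than $2c$ prizes.} Let $T_k$ be such a group. Suppose that it has $x$ prizes, held by $x'\le x$ of its members. By \eqref{eq:floor} and Claim~1, the number of plain goods in $B_k$ is at least
\[
(w_k-x')(s-c)\ \ge\ w_ks-nc-3qx .
\]
So a monitor values $B_k$ at no less than $w_ks-nc+3qx$. Removing $c$ goods lowers this value by at most $6qc$.

There are more monitors than prizes, so some monitor has no prize. Its utility per member is at most $s$. Applying \wef{$c$} from this monitor to $T_k$ gives
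\[
w_ks\ \ge\ w_ks-nc+3qx-6qc .
\]
Hence $x\le2c+nc/(3q)\le2c+1/3$. As $x$ is an integer, the claim follows.

We now normalize. A specialist has total value $qn/r$, so Claim~1 gives $U_k\le3rw_k/n$. A monitor has total value at least $qn$, and satisfies $w_k/n\le2\beta_k$. By both claims,
\[
U_k\ \le\ \frac{3qw_k+2c\cdot6q}{qn}\ \le\ \frac{15cw_k}{n}\ \le\ 30c\beta_k .
\]
A collector has total value $qn(h+1)$, and satisfies $\beta_k=1/\ell$. By Claim~2 and $h+1>\ell/4$,
\[
U_k\ \le\ \frac{qn+2c\cdot qn}{qn(h+1)}\ \le\ \frac{12c}{\ell}\ =\ 12c\beta_k .\qedhere
\]
\end{proof}

Our first main result needs no specialists.

\begin{theorem}\label{thm:pareto}
Fix $c\ge1$ and any $\ell\ge4$ group sizes. There is an instance with $O(cn^2)$ goods, positive values, and at most two distinct valuations, in which every $c$-fair allocation $\A$, complete or not, has the following properties.
\begin{enumerate}[label=(\roman*)]
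\item $\SW(\A)\le30c\beta$.
\item For every positive $\rho<1/(30c\beta)$, some lottery gives every agent strictly more than $\rho$ times her utility in $\A$.
\item Some allocation gives every group at least $1/(150c\beta)$ times its utility in $\A$.
\end{enumerate}
For the skewed sizes, the factors in (ii) and (iii) are $\Omega(\mu/c)$. This is $\Omega(\sqrt n/c)$ when $\ell=\floor{\sqrt n}$.
\end{theorem}

\begin{proof}
We use $I_0$. Part (i) follows by summing the bounds of Lemma~\ref{lem:core}.

For (ii), let $u_i$ be the utility of agent $i$ in $\A$. By (i), $\delta=1-\rho\sum_iu_i$ is positive. Consider the lottery that gives all of $G$ to agent $i$ with probability $\rho u_i+\delta/n$. Her expected utility equals this probability.

For (iii), we may assume that $\beta\le1/4$, since otherwise $\A$ itself will do. By Lemma~\ref{lem:core}, it suffices to give each group $T_k$ utility at least $\beta_k/(5\beta)$.

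Give each monitor $T_k$ exactly $\floor{qn\beta_k/\beta}$ plain goods. Since $qn\beta_k/\beta\ge1$, this is at least $qn\beta_k/(2\beta)$ goods. A monitor's total value is $qn+6qh\le5qn/2$, so its normalized utility is at least $\beta_k/(5\beta)$.

Suppose that there are $C\ge1$ collectors. Each contributes $1/\ell$ to $\beta$, so $C\le\beta\ell\le\ell/4$, and hence $C\le h$. Give each collector $f=\floor{h/C}\ge1$ prizes. Since $h+1\le(f+1)C\le2fC$, its normalized utility is
\[
\frac f{h+1}\ \ge\ \frac1{2C}\ \ge\ \frac1{2\beta\ell}\ =\ \frac{\beta_k}{2\beta}.
\]
The statement about skewed sizes follows from \eqref{eq:skew}.
\end{proof}

Under \ef{1} alone, constant welfare is always attainable \citep{BBS20}. Part (i) shows that the two requirements together can push welfare down to $O(1/\sqrt n)$. With $\ell\approx\sqrt n$, we can now add about $n^{1/4}$ specialists. They raise the optimum to order $n^{1/4}$, and leave the order of the fair welfare unchanged.

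\begin{theorem}\label{thm:price}
For all $c\ge1$ and $4\le\ell\le n$, there is an instance with $n$ agents, $\ell$ groups and $O(cn^3)$ goods in which every $c$-fair allocation $\A$, complete or not, satisfies
\[
\OPT\ \ge\ \frac{\Pi}{504c}\cdot\SW(\A).
\]
For $\ell=\floor{\sqrt n}$, this factor is $\Omega(n^{3/4}/c)$.
\end{theorem}

\begin{proof}
We use $I_r$ with the skewed sizes and $r=\min\{h,\lfloor\sqrt{n/\mu}\rfloor\}$. Since $h\ge\ell/8$ and $n/\mu\ge1$,
\[
r\ \ge\ \frac18\min\big\{\ell,\sqrt{n/\mu}\big\}\ =\ \frac{\Pi}{8\mu}.
\]
Giving each specialist its own class shows that $\OPT\ge r$. All specialists are singletons, so Lemma~\ref{lem:core} and \eqref{eq:skew} give
\[
\SW(\A)\ \le\ 30c\beta+\frac{3r^2}{n}\ \le\ \frac{60c}{\mu}+\frac3\mu\ \le\ \frac{63c}{\mu}.
\]
Combining these bounds proves the theorem.
\end{proof}

\subsection{Upper Bounds for Complete Allocations}\label{sec:complete}

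We begin with two tools that are used in both of our upper bounds. One certifies fairness, and the other certifies efficiency.

Give the members of each group $T_k$ the distinct \emph{ranks} $0,\frac1{w_k},\dots,\frac{w_k-1}{w_k}$. We call the member of rank $0$ the \emph{leader}, and the member of largest rank the \emph{last} member. These ranks reproduce the picking order of \citet{CISZ21}.

\begin{definition}[Ranked allocation]
An allocation is \emph{ranked} if it is \ef{1} and no agent envies an agent, in any group, of strictly larger rank.
\end{definition}

\begin{lemma}\label{lem:ranked}
Every ranked allocation is fair.
\end{lemma}

\begin{proof}
Fix groups $T_k$ and $T_{k'}$, of sizes $w$ and $w'$. For $t\in[0,1)$, let $f(t)$ be the utility of the member of $T_k$ with rank $\floor{tw}/w$. Then $\int_0^1f(t)\,dt=U_k/w$. Let $A'_s$ be the bundle of the member of $T_{k'}$ with rank $s/w'$.

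If $1\le s<w'$ and $t\in[\frac{s-1}{w'},\frac s{w'})$, then $\floor{tw}/w<s/w'$, so $f(t)\ge v_k(A'_s)$. For $t\in[\frac{w'-1}{w'},1)$, \ef{1} gives $f(t)\ge v_k(A'_0\setminus R)$. Here $R$ consists of a good of $A'_0$ that maximizes $v_k$, and $R=\emptyset$ if $A'_0=\emptyset$. Integrating over $t$ gives $U_k/w\ge v_k(B_{k'}\setminus R)/w'$.
\end{proof}

To certify efficiency, we compare an allocation with a partition that maximizes a weighted sum of group utilities.

\begin{definition}[Benchmark]
Let $b_1,\dots,b_\ell>0$ be \emph{budgets} with sum $b$. Let $\lambda_1,\dots,\lambda_\ell>0$, and let $O=(O_1,\dots,O_\ell)$ be a partition of $G$, possibly with empty parts. Write
\[
x_k=\lambda_kv_k(O_k),\qquad a_k=\max_{g\in O_k}\lambda_kv_k(g),\qquad X=\sum_kx_k,
\]
with $a_k=0$ if $O_k=\emptyset$. The pair $(\lambda,O)$ is a \emph{benchmark} of value $X$ if
\begin{enumerate}[label=(\roman*)]
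\item $\lambda_kv_k(g)=\max_{k'}\lambda_{k'}v_{k'}(g)$ for all $k$ and all $g\in O_k$; and
\item $X\le b$, and $x_k\le b_k+a_k$ for all $k$.
\end{enumerate}
\end{definition}

By (i), every allocation satisfies $\sum_k\lambda_kU_k\le X$, and so does every lottery in expectation. We use two benchmarks. In the \emph{welfare benchmark}, all $b_k$ and $\lambda_k$ equal $1$, and $O$ maximizes social welfare. Here $x_k\le1$ and $X=\OPT$. The \emph{market benchmark} is given by the next lemma, a standard rounding of a market equilibrium that we prove in Appendix~\ref{app:market}.

\begin{lemma}\label{lem:market}
For any positive rational budgets, a benchmark of value $X=b$ exists and can be computed in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Fix a benchmark and an allocation, and let $y_k=\lambda_kU_k$ and $Y=\sum_ky_k$. Suppose that there are numbers $d_k\ge1$ and $z_k\ge0$ with
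\begin{equation}\label{eq:track}
\sum_kz_k\le Y,\qquad\text{and}\qquad a_k\le y_k+z_k,\quad x_k\le d_ky_k+z_k\quad\text{for all }k.
\end{equation}
If $\sum_kb_kd_k\le D$, then $Y\ge X^2/(9D)$. If also $X=b$, then the allocation is $(9D/b)$-efficient.
\end{lemma}

\begin{proof}
We have both $x_k\le b_k+y_k+z_k$ and $x_k\le d_ky_k+z_k$. Therefore
\[
x_k\ \le\ \min\{b_k,d_ky_k\}+y_k+z_k\ \le\ \sqrt{b_kd_ky_k}+y_k+z_k .
\]
Summing and applying the Cauchy--Schwarz inequality gives $X\le\sqrt{DY}+2Y$. Since $Y\le X\le b\le D$, we have $Y\le\sqrt{DY}$. Hence $X\le3\sqrt{DY}$, which is the first statement.

If $X=b$ and $\rho=9D/b$, then $\rho Y\ge X$. A lottery that violates $\rho$-efficiency would have expected $\lambda$-weighted welfare greater than $\rho Y$, which is impossible.
\end{proof}

Algorithm~\ref{alg:iwrr} is the IWRR algorithm of \citet{STZ23} with particular tie-breaking rules. The multipliers $\lambda$ only determine the order in which the groups make their first picks.

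\begin{algorithm}[tb]
\caption{IWRR with multipliers $\lambda$}
\label{alg:iwrr}
\textbf{Input}: an instance and positive multipliers $\lambda_1,\dots,\lambda_\ell$\\
\textbf{Output}: a complete allocation $\A$
\begin{algorithmic}[1]
\STATE Start with empty bundles and $P=G$
\WHILE{$P\neq\emptyset$}
\STATE Choose a group $T_k$ minimizing $|B_k|/w_k$; if the minimum is $0$, break ties in favour of the largest value of $\lambda_k\max_{g\in P}v_k(g)$
\STATE Choose $g\in P$ maximizing $v_k(g)$, and record its \emph{time} $\tau(g)=|B_k|/w_k$
\STATE Move $g$ from $P$ to the member of $T_k$ whose rank is the fractional part of $\tau(g)$
\ENDWHILE
\STATE \textbf{return} $\A$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:iwrr}
For every $\lambda$, Algorithm~\ref{alg:iwrr} returns a complete ranked allocation in polynomial time.
\end{proposition}

\begin{proof}
Each iteration allocates one good. An agent of rank $t$ receives a favourite remaining good at each of the times $t,t+1,t+2,\dots$, until the goods run out, and picks are made in order of time. For any agents $i,j$ and any $s\ge1$, the $s$-th pick of $i$ precedes the $(s+1)$-th pick of $j$. This gives \ef{1}. If $i$ has smaller rank than $j$, it also precedes the $s$-th pick of $j$, so $i$ does not envy $j$.
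\end{proof}

\begin{theorem}\label{thm:complete}
Let $L=3+2\ln m$. Under group-common, additive valuations, one can compute in polynomial time
\begin{enumerate}[label=(\roman*)]
\item a complete fair allocation that is $\min\{2\ell,\ 9L/\beta\}$-efficient; and
\item a complete fair allocation $\A$ with $\SW(\A)\ge\max\{\beta/3,\ \OPT^2/(9nL)\}$, and hence with
\[
\frac{\OPT}{\SW(\A)}\ \le\ \min\big\{3\ell\mu,\ \sqrt{27n\mu L}\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:iwrr} and Lemma~\ref{lem:ranked}, every run of Algorithm~\ref{alg:iwrr} gives a complete fair allocation. Consider a run with multipliers $\lambda$, and let $y_k=\lambda_kU_k$. Put $\zeta(g)=y_{k'}$ if $g$ is the first pick of a group $T_{k'}$, and $\zeta(g)=0$ otherwise. We claim that for every group $T_k$ and every good $g$,
\begin{equation}\label{eq:good}
\lambda_kv_k(g)\ \le\ \frac{y_k}{\max\{1,w_k\tau(g)\}}+\zeta(g).
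\end{equation}

\textbf{Case 1: $\tau(g)>0$.} Just before $g$ is picked, $T_k$ has at least $\max\{1,w_k\tau(g)\}$ goods. It chose each of them while $g$ was available, so each is worth at least $v_k(g)$ to it.

\textbf{Case 2: $\tau(g)=0$.} Then $g$ is the first pick of some group $T_{k'}$. If $T_k$ has picked earlier, then $\lambda_kv_k(g)\le y_k$. Otherwise, the tie-breaking rule gives $\lambda_kv_k(g)\le\lambda_{k'}v_{k'}(g)\le\zeta(g)$. This proves \eqref{eq:good}.

Now suppose that $\lambda$ is part of a benchmark $(\lambda,O)$. By \eqref{eq:good}, condition \eqref{eq:track} holds with
\[
z_k=\sum_{g\in O_k}\zeta(g),\qquad d_k=1+\sum_{g\in O_k}\frac1{\max\{1,w_k\tau(g)\}}.
\]
If $g$ is the $j$-th good picked overall, then $j\le\sum_k(w_k\tau(g)+1)=n\tau(g)+\ell$. So for every $k$,
\[
\frac{\beta_k}{\max\{1,w_k\tau(g)\}}\ \le\ \frac1{\max\{\ell,n\tau(g)\}}\ \le\ \frac2j .
\]
Summing over the goods, and then using $\beta_k\ge1/n$, we obtain
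\begin{equation}\label{eq:sums}
\sum_k\beta_kd_k\ \le\ 1+\sum_{j=1}^m\frac2j\ \le\ L,\qquad\qquad\sum_kd_k\le nL .
\end{equation}

For (i), first use the market benchmark with budgets $b_k=\beta_k$. By Lemma~\ref{lem:transfer} and \eqref{eq:sums}, the output is $(9L/\beta)$-efficient. Alternatively, give a largest group $T_k$ the multiplier $m+1$ and all other groups the multiplier $1$. Then $T_k$ picks first, so it values every good at no more than $U_k$. By \wef{1}, $v_k(B_{k'})\le(w_{k'}/w_k)U_k+U_k\le2U_k$ for all $k'\ne k$. Hence $1\le(2\ell-1)U_k$. No lottery can give $T_k$ utility $2\ell U_k>1$, so this output is $2\ell$-efficient.

For (ii), use the welfare benchmark. Lemma~\ref{lem:transfer} and \eqref{eq:sums} give $\SW(\A)\ge\OPT^2/(9nL)$. Moreover, \eqref{eq:good} gives $v_k(g)\le U_k+U_{k'}$ for every $g\in B_{k'}$. Together with \wef{1}, this yields
\[
1=\sum_{k'}v_k(B_{k'})\ \le\ \sum_{k'}\Big(\frac{w_{k'}}{w_k}U_k+U_k+U_{k'}\Big)
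=\Big(\frac n{w_k}+\ell\Big)U_k+\SW(\A)\ \le\ \frac{2U_k}{\beta_k}+\SW(\A).
\]
Multiplying by $\beta_k$ and summing over $k$ gives $\beta\le(2+\beta)\SW(\A)\le3\,\SW(\A)$.

By \eqref{eq:betamu}, $\SW(\A)\ge1/(3\mu)$. Since $\OPT\le\ell$, the ratio $\OPT/\SW(\A)$ is at most $3\ell\mu$. Multiplying the two lower bounds on $\SW(\A)$ shows that its square is at most $27n\mu L$.
\end{proof}

Theorems~\ref{thm:pareto}(i) and~\ref{thm:complete}(ii) determine the best welfare guarantee, up to a constant factor, for every list of at least four group sizes. The bound $2\ell$ equals $2\mu$ when $\ell\le\sqrt n$, and the bound $3\ell\mu$ equals $3\Pi$ when $\ell\le n^{1/3}$. In these ranges, the respective lower bounds are therefore tight for complete fair allocations.

\subsection{Removing the Logarithmic Factors}\label{sec:nearly}

For all $n$ and $\ell$, the lower bounds can be matched up to constants under a mild relaxation. Algorithm~\ref{alg:interval} starts from a benchmark partition and lets agents claim pieces of it. Its loop is the procedure of \citet{BBS20}, except that each piece goes to a claimant of smallest rank. Its final step uses the following lemma, which we prove in Appendix~\ref{app:extend}.

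\begin{lemma}\label{lem:extend}
Any ranked allocation can be transformed in polynomial time, without lowering any agent's utility, into a ranked allocation in which the number of unallocated goods is smaller than the number of groups whose last member is unenvied.
\end{lemma}

\begin{algorithm}[tb]
\caption{Ranked Interval Claims}
\label{alg:interval}
\textbf{Input}: an instance and a partition $(O_1,\dots,O_\ell)$ of $G$\\
\textbf{Output}: a ranked allocation $\A$
\begin{algorithmic}[1]
\STATE Arrange each $O_k$ on its own line; an \emph{interval} is a nonempty set of consecutive goods on one line
\STATE For each nonempty $O_k$, give the leader of $T_k$ her favourite good in $O_k$; all other bundles are empty
\WHILE{some agent envies an interval of unallocated goods}
\STATE Let $J$ be inclusion-minimal among all envied intervals of unallocated goods
\STATE Let $i$ be an agent of smallest rank among those who envy $J$
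\STATE Return $A_i$ to the unallocated goods, and set $A_i\leftarrow J$
\ENDWHILE
\STATE Apply Lemma~\ref{lem:extend} and \textbf{return} the result
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nearly}
Under group-common, additive valuations, one can compute in polynomial time
\begin{enumerate}[label=(\roman*)]
\item a fair allocation that is $36\mu$-efficient; and
\item a fair allocation $\A$ with $\OPT\le11\,\Pi\cdot\SW(\A)$,
\end{enumerate}
each leaving at most $\ell-1$ goods unallocated. Each can be extended to a complete \ef{1} and \wef{2} allocation with the same guarantee.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:interval} on the partition of a benchmark $(\lambda,O)$. The initial allocation is ranked, because only leaders hold goods and each holds at most one.

Consider an iteration of the loop. No utility decreases, so we need only check envy towards the new bundle $J$. By minimality, nobody envies $J$ with an endpoint removed. By the choice of $i$, no agent of smaller rank envies $J$. Thus the allocation remains ranked. In each iteration, some agent moves to an interval that she strictly prefers, so there are at most $nm^2$ iterations.

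When the loop ends, let $u_k$ be the utility of the leader of $T_k$, and let $n_k$ be the number of nonempty bundles contained in $O_k$. By line~2, $v_k(g)\le u_k$ for all $g\in O_k$. By \ef{1}, each of the $n_k$ bundles is then worth at most $2u_k$ to $T_k$. The rest of $O_k$ consists of at most $n_k+1$ unallocated intervals, each worth at most $u_k$ to $T_k$. Hence
\[
v_k(O_k)\le(3n_k+1)u_k .
\]
The last line of the algorithm lowers no utility, so the output has $U_k\ge u_k$. It therefore satisfies \eqref{eq:track} with $z_k=0$ and $d_k=3n_k+1$, and we have $\sum_kd_k\le3n+\ell\le4n$. By Lemmas~\ref{lem:ranked} and~\ref{lem:extend}, the output is fair and leaves at most $\ell-1$ goods unallocated.

For (i), use the market benchmark with all budgets equal to $1$. By Lemma~\ref{lem:transfer}, the output is $(36n/\ell)$-efficient. This proves (i) when $\ell\ge\sqrt n$. For smaller $\ell$, we use Theorem~\ref{thm:complete}(i) instead.

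For (ii), use the welfare benchmark. By Lemma~\ref{lem:transfer}, the output has welfare at least $\OPT^2/(36n)$. Let $\A$ be the better of this allocation and that of Theorem~\ref{thm:complete}(ii). Then also $\SW(\A)\ge1/(3\mu)$, and so
\[
\frac{\OPT}{\SW(\A)}\ \le\ \min\big\{3\ell\mu,\ \sqrt{108n\mu}\big\}\ \le\ 11\,\Pi .
\]

Finally, if any goods are unallocated, give them to distinct unenvied last members. Lemma~\ref{lem:extend} ensures that there are enough such agents. Since they were unenvied, \ef{1} is preserved. Each group bundle gains at most one good, so the result is \wef{2}. No utility decreases, so the efficiency and welfare guarantees are preserved.
\end{proof}

Theorems~\ref{thm:pareto} and~\ref{thm:price}, with $c\le2$, apply to both kinds of allocation in Theorem~\ref{thm:nearly}. Under either relaxation, the worst-case Pareto loss is thus $\Theta(\mu)$ and the price of fairness is $\Theta(\Pi)$. Maximized over $\ell$, these are $\Theta(\sqrt n)$ and $\Theta(n^{3/4})$.

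\section{Conclusions and Future Work}

The compatibility theorem of \citet{STZ23} for group-common valuations cannot be strengthened to include Pareto optimality among groups, or any $o(\sqrt n)$ approximation of it. Adding group fairness also raises the price of EF1 from order $\sqrt n$ to at least order $n^{3/4}$. Tolerating a constant number of further goods of envy changes neither conclusion. Up to a factor of $O(\log m)$, the worst-case Pareto loss is determined by the balance of the group sizes.

Several questions remain. First, can the logarithms in Theorem~\ref{thm:complete} be removed for complete fair allocations? In particular, do groups of equal size always admit a fair allocation with constant Pareto loss?

Second, our improvements are either deterministic and for groups, or randomized and for individuals. We have not settled whether there is always a fair allocation that no deterministic allocation Pareto dominates at the level of individuals.

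Third, the ex-ante \wef{1} notion of \citet{STZ23} coincides with \wef{1} on our instances. Our lower bounds therefore apply to any algorithm for general additive valuations that raises their factor of $\frac13$ to $1$. They do not cover factors below $1$, and it would be interesting to determine how much efficiency such a multiplicative relaxation recovers.

\appendix

\section{Proof of Lemma~\ref{lem:market}: The Market Benchmark}\label{app:market}

We use the existence of equilibria in linear Fisher markets \citep{EG59}, which can be computed in polynomial time \citep{DPSV08}. Treat each group as a buyer with budget $b_k$. Since every $v_k$ is nonzero, there are prices $p_g\ge0$, payments $e_{kg}\ge0$ and multipliers $\lambda_k>0$ such that
\[
\sum_ge_{kg}=b_k,\qquad\sum_ke_{kg}=p_g,\qquad\lambda_kv_k(g)\le p_g\ \text{ with equality whenever }e_{kg}>0 .
\]
We round as in \citet{LST90} and \citet{BK19}. Consider the bipartite graph that joins $T_k$ to $g$ when $e_{kg}>0$. If it has a cycle, alternately raise and lower the payments along the cycle by the same amount, until one of them vanishes. This preserves the conditions above, so we may assume that the graph is a forest.

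Goods of price $0$ are isolated and worthless to everyone, and we assign them arbitrarily. Root every other tree at a group. Assign each good that has children to one of its children, and each remaining good to its parent. Let $O_k$ be the set assigned to $T_k$.

Every $g\in O_k$ has $\lambda_kv_k(g)=p_g$. So condition (i) holds, and $X=\sum_gp_g=b$. Apart from at most one good, namely the parent of $T_k$, every good in $O_k$ is paid for entirely by $T_k$. Hence $x_k\le b_k+a_k$. \qed

\section{Proof of Lemma~\ref{lem:extend}: Extending a Ranked Allocation}\label{app:extend}

Let $P$ be the set of unallocated goods, and let $S$ be the set of last members whom nobody envies. While $|P|\ge|S|$, we perform the following step and then update $P$ and $S$.

Choose distinct goods $g_j\in P$ for the agents $j\in S$. Put $C_j=A_j\cup\{g_j\}$ for $j\in S$, and $C_j=A_j$ for $j\notin S$. Define $\pi:N\to N$ as follows.
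\begin{itemize}
\item If some agent envies $C_j$, let $\pi(j)$ be such an agent of smallest rank.
\item Otherwise, let $\pi(j)$ be the last member of $j$'s group.
\end{itemize}
The map $\pi$ has a cycle, possibly of length one. For every $j$ on one such cycle, replace the bundle of $\pi(j)$ by $C_j$. All other bundles are unchanged.

\textbf{No utility decreases.} This is clear when $\pi(j)$ envies $C_j$. Otherwise, $\pi(j)$ is either $j$ herself or an agent with the same valuation and a larger rank. Since the allocation is ranked, this valuation assigns at least as much value to $A_j$, and hence to $C_j$, as to $A_{\pi(j)}$.

\textbf{The allocation remains ranked.} Every new bundle is an old bundle, or an unenvied old bundle with one good added. As no utility decreases, \ef{1} is preserved. By the definition of $\pi$, no agent of smaller rank than $\pi(j)$ envies $C_j$. Bundles outside the cycle attract no new envy.

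\textbf{The process terminates.} If the cycle meets $S$, then $P$ shrinks. This happens at most $m$ times. Otherwise, the step only permutes bundles. In that case, some agent $j$ on the cycle is envied. Indeed, if none were, then every agent on the cycle would be an unenvied last member, and so would lie in $S$. The envied bundle $A_j$ goes to an agent who envied it, and no utility decreases. So the number of pairs consisting of an agent and an allocated bundle that she envies strictly decreases. There can thus be at most $n^2$ consecutive steps of this second kind.

After $O(mn^2)$ steps, we have $|P|<|S|$, as required. \qed

\end{document}
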